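# Optimal rates of perturbation resilient first-order methods for the split feasibility problem with multiple output sets in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the consistent split feasibility problem with multiple output sets. The sets are accessible only through values and subgradients of convex level functions, with subgradients bounded on bounded sets. Each evaluation takes place at a perturbed iterate, which the method sees but does not control. We give a parameter-free algorithm whose outputs converge strongly whenever the perturbations tend to zero. In infinite-dimensional spaces its worst-case constraint violation is optimal up to an absolute constant, for every concave modulus of smoothness and every perturbation level up to the initial distance bound. For Lipschitz gradients, the optimal rate under summable perturbations is $n^{-3/2}$. Under prescribed perturbation bounds $\varepsilon_k$, the rate $n^{-2}$ is attainable if and only if $\varepsilon_k=O(k^{-3/2})$ along a set of positive lower density. For the minimization of one smooth convex function, we find the minimax error exactly for every prescribed finite sequence of bounds.

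*2020 Mathematics Subject Classification.* 90C25, 47J25, 90C60.

*Key words and phrases.* Split feasibility problem with multiple output sets, bounded perturbation resilience, acceleration, strong convergence, oracle complexity.

## 1. Introduction

Given closed convex sets $C$ and $Q$ in two real Hilbert spaces and a bounded linear operator $A$ between these spaces, the split feasibility problem of Censor and Elfving [5] asks for a point of $C\cap A^{-1}(Q)$. Its standard solver is Byrne's CQ algorithm [2]. Versions with several sets and with several output spaces were introduced in [6] and [20]. Zhang, Guan and Yang [24] combined the two in the problem of finding

$$x^*\in S=\bigcap_{i=1}^t C_i\cap\bigcap_{j=1}^r A_j^{-1}(Q_j).\tag{1.1}$$

Here $A_j:H\to H_j$ are bounded linear operators between real Hilbert spaces, and

$$C_i=\{x\in H:c_i(x)\le0\},\qquad Q_j=\{y\in H_j:q_j(y)\le0\}$$

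for convex functions $c_i,q_j$. We write $\varphi_1,\dots,\varphi_{t+r}$ for the functions $c_i$ and $q_j\circ A_j$.

Projections onto such sets are rarely available. Yang [23] replaced the sets by half-spaces obtained from subgradients, and López et al. [17] chose step sizes that need no operator norm. Building on these ideas, the authors of [24] considered

$$y_n=x_n+e_n,\qquad x_{n+1}=\alpha_ng(y_n)+(1-\alpha_n)\big(y_n-\tau_n\nabla f_n(y_n)\big).\tag{1.2}$$

Here $g$ is a contraction, and $f_n$ is a weighted sum of squared distances to half-spaces, which in their proofs are generated at $y_n$. They obtained strong convergence for suitable parameters when

$$\sum_n\|e_n\|<\infty\quad\text{and}\quad\|e_n\|/\alpha_n\to0.\tag{1.3}$$

Convergence under summable perturbations is called bounded perturbation resilience, and it is the basis of superiorization [4]. No rate is given in [24]. The experiments there show that inertia does not always help appreciably, and more elaborate inertial terms are suggested. This raises the question of how fast any method can be when its iterates are perturbed as in (1.2).

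Without perturbations, accelerated methods reach the rate $n^{-2}$ for Lipschitz gradients, and they can adapt to unknown Hölder smoothness [7, 16, 19]. A standard sufficient condition for keeping the rate $n^{-2}$ under gradient errors $e_k$ is $\sum_k k\|e_k\|<\infty$ [22].

The closest work is that of Devolder, Glineur and Nesterov [8, 9]. They observed that evaluation at a shifted point is an instance of their inexact oracle, and they showed that fast methods must accumulate errors over the whole class of such oracles. That class includes oracles of nonsmooth functions, so this result does not by itself cover exact gradients at shifted points. For one smooth function, with known constants and a known uniform perturbation bound, their intermediate gradient methods give an upper bound of the order (1.4) below. See [14] for Hölder gradients.

In this paper we answer the question for all methods that use values and subgradients. Suppose that $H$ is infinite-dimensional, the initial distance to $S$ is at most $R$, and the perturbations have size at most $\varepsilon\le R$. If a constraint has a gradient with concave modulus of continuity $\omega$, then its optimal worst-case violation after $n$ steps is, up to absolute constants,

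$$\Big(\frac R{\sqrt n}+\varepsilon\Big)\,\omega\Big(\frac R{n^{3/2}}+\varepsilon\Big).\tag{1.4}$$

The main results are the following.

1. One algorithm attains (1.4) for all constraints at once, each with its own modulus. It knows neither $R$, $\varepsilon$, the moduli nor the norms $\|A_j\|$. Its outputs converge strongly to the solution nearest to the starting point, with (1.3) replaced by $e_n\to0$ (Theorem 3.1).
2. No method does better (Theorem 3.3). For Lipschitz gradients, summable perturbations therefore lower the optimal rate from $n^{-2}$ to $n^{-3/2}$, whatever inertial terms are used. We also characterize the perturbation bounds under which $n^{-2}$ survives (Corollaries 4.1 and 4.2).
3. For minimizing one convex function with a Lipschitz gradient, we find the exact minimax error under arbitrary known bounds $\|e_k\|\le\varepsilon_k$ (Theorem 3.4). The case $\varepsilon_k\equiv0$ is due to Kim and Fessler [15] and Drori [10]. It was recently extended in another direction, to unperturbed continuation from a given history [25].

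Our first algorithm uses Haugazeau's projection step [13] and the extrapolation of accelerated level methods [7, 16]. Its analysis counts increases and decreases of a parameter, as in [3]. The lower bound smooths a maximum of affine functions, as in [12, 18], and uses the perturbations to hide the undiscovered pieces. Reading a method off dual multipliers is an idea from [11].

Section 2 fixes the model and collects tools. Section 3 contains the algorithms and theorems, Section 4 their consequences, and Section 5 two examples.

## 2. Preliminaries

We write $P_C$ for the metric projection onto a nonempty closed convex set $C$, and $s^+=\max\{s,0\}$.

**Definition 2.1.** A *method* starts from a point $u\in H$. At step $n\ge1$ it proposes a point $x_n$. It then receives

$$y_n=x_n+e_n,\qquad \varphi_i(y_n),\qquad \xi_i^n\in\partial\varphi_i(y_n)\quad(1\le i\le t+r),$$

and reports a point $z_n$. The points $x_n$ and $z_n$ may be arbitrary functions of the data received so far.

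Thus inertial terms and line searches are part of the method, while the perturbations are outside its control. Stored vectors are not perturbed, and exact projections onto $C_i$ and $Q_j$ are not available. Methods are deterministic except in Remark 3.5. For $\varphi_i=q_j\circ A_j$, one takes $\xi_i^n\in A_j^*\partial q_j(A_jy_n)$.

**Definition 2.2.** The *modulus* of a continuous convex function $\varphi:H\to\mathbb R$ on a convex set $D$ is

$$\omega(s)=\sup\{\|\xi-\xi'\|:\ x,x'\in D,\ \|x-x'\|\le s,\ \xi\in\partial\varphi(x),\ \xi'\in\partial\varphi(x')\}.$$

An $L$-Lipschitz gradient gives $\omega(s)\le Ls$. Subgradients of norm at most $G$ give $\omega\le2G$.

**Lemma 2.3.** *Let $x,y\in D$, $\xi\in\partial\varphi(y)$ and $\delta=\|x-y\|$. If $\sigma>0$ and $\omega(\sigma)<\infty$, then*

$$\varphi(x)\le\varphi(y)+\langle\xi,x-y\rangle+\omega(\sigma)(\delta+\delta^2/\sigma).$$

*Proof.* Assume $\delta>0$ and take $\xi'\in\partial\varphi(x)$. Then $\varphi(x)-\varphi(y)-\langle\xi,x-y\rangle\le\delta\|\xi'-\xi\|$. Dividing the segment $[y,x]$ into $\lceil\delta/\sigma\rceil$ equal parts gives $\|\xi'-\xi\|\le(1+\delta/\sigma)\omega(\sigma)$. □

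**Lemma 2.4** ([1, Chapters 12 and 18]).

(1) *Let $F:H\to\mathbb R$ be convex and $G$-Lipschitz. Its Moreau envelope*
$$f(y)=\min_w\{F(w)+\tfrac12\|w-y\|^2\}$$
*is convex and has a 1-Lipschitz gradient of norm at most $G$. The minimizer $w$ is unique, and $\nabla f(y)=y-w\in\partial F(w)$.*

(2) *If $f$ is convex with a 1-Lipschitz gradient, then for all $x,y\in H$,*
$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\tfrac12\|\nabla f(x)-\nabla f(y)\|^2.$$

**Lemma 2.5** ([21, Theorem 28.2]). *Let $\psi_0$ be concave and $\psi_1,\dots,\psi_l$ convex on an open convex set $X\subset\mathbb R^d$. Suppose that $\psi_1,\dots,\psi_l$ are all negative at some point, and that $\psi_0\le V$ wherever they are all nonpositive. Then there are $\lambda_i\ge0$ such that $\psi_0-\sum_{i=1}^l\lambda_i\psi_i\le V$ on $X$.*

## 3. Main results

We make the same standing assumptions as [24].

(A1) $S\neq\emptyset$.

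(A2) The functions $c_i$ and $q_j$ are real-valued, convex and lower semicontinuous, hence continuous.

(A3) Their subdifferentials are bounded on bounded sets.

The data at $y_n$ define affine minorants of the $\varphi_i$ and a polyhedron containing $S$:

$$\ell_i^n(x)=\varphi_i(y_n)+\langle\xi_i^n,x-y_n\rangle,\qquad S_n=\{x:\ell_i^n(x)\le0\text{ for all }i\}.$$

The first algorithm stores points $w_k$, each with two numbers $a_k,b_k\ge0$ that certify its accuracy. For $\sigma>0$ put

$$\beta_n(\sigma)=\min_{1\le k\le n}(a_k+b_k/\sigma).\tag{3.1}$$

**Algorithm 1.** Set $v_0=x_1=u$. Each time the data at $y_n$ arrive, compute

$$W_n=\{x:\langle x-v_{n-1},u-v_{n-1}\rangle\le0\},\qquad v_n=P_{S_n\cap W_n}(u),\qquad d_n=\|v_n-v_{n-1}\|.$$

*Step 1.* Put $w_1=v_1$, $\delta_1=\|w_1-y_1\|$, $a_1=\delta_1$, $b_1=\delta_1^2$ and $\sigma_2=\delta_1$. If $\delta_1=0$, report $w_1$ from then on.

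*Step $n\ge2$.* Choose $k<n$ attaining $\beta_{n-1}(\sigma_n)$, and propose

$$x_n=w_k+\tau_n(v_{n-1}-w_k),\qquad\text{where }\ \tau_n=\frac{7\sigma_n}{\max\{7\sigma_n,\beta_{n-1}(\sigma_n)\}}.$$

After computing $v_n$, set

$$w_n=w_k+\tau_n(v_n-w_k),\qquad \delta_n=\|w_n-y_n\|,$$

$$a_n=(1-\tau_n)a_k+\delta_n,\qquad b_n=(1-\tau_n)b_k+\delta_n^2,$$

$$\sigma_{n+1}=\begin{cases}\sigma_n/2,&\text{if }\beta_{n-1}(\sigma_n)\le7\max\{\sigma_n,d_n\},\\ 2\sigma_n,&\text{otherwise.}\end{cases}\tag{3.2}$$

*Output.* Let $\eta_n$ be the $(\lfloor n/3\rfloor+1)$-th largest of $\|e_1\|,\dots,\|e_n\|$, and put

$$\rho_n=\|v_n-u\|+\|e_1\|,\qquad s_n=\eta_n+\rho_nn^{-3/2}.$$

Report $z_n=w_k$, where $k$ attains $\beta_n(s_n)$.

Each step uses one evaluation of the level functions and one projection onto an intersection of $t+r+1$ half-spaces.

**Theorem 3.1.** *Assume (A1)–(A3), and let $\{e_n\}$ be bounded. Put $R_0=\operatorname{dist}(u,S)+\|e_1\|$. Let $\omega_i$ be the modulus of $\varphi_i$ on the closed ball $D$ with center $u$ and radius $\operatorname{dist}(u,S)+\sup_n\|e_n\|$. There is an absolute constant $K$ such that Algorithm 1 satisfies*

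$$\varphi_i(z_n)\le K\Big(\frac{R_0}{\sqrt n}+\eta_n\Big)\,\omega_i\Big(\frac{R_0}{n^{3/2}}+\eta_n\Big)\tag{3.3}$$

*for all $i$ and all $n\ge1$. If $\eta_n\to0$, and in particular if $e_n\to0$, then $z_n$ converges strongly to $P_Su$.*

*Proof.* We divide the proof into four parts.

**Part 1: the projections.** We have $W_1=H$. If $S\subset W_n$, then $S\subset S_n\cap W_n$, so $v_n$ exists, and the variational characterization of the projection gives $S\subset W_{n+1}$. Since $v_n\in W_n$, we also have $\|v_n-u\|^2\ge\|v_{n-1}-u\|^2+d_n^2$. Therefore

$$\sum_{k=1}^nd_k^2\le\|v_n-u\|^2\le\operatorname{dist}(u,S)^2,\qquad \delta_1\le\rho_n\le R_0.\tag{3.4}$$

All the points $x_n$ and $w_n$ are convex combinations of the $v_k$. They lie within $\operatorname{dist}(u,S)$ of $u$, and so $y_n\in D$.

If $\delta_1=0$, then $v_1=y_1\in S_1$, which means that $v_1\in S$. By (3.4), $v_1=P_Su$ and there is nothing to prove. Assume from now on that $\delta_1>0$.

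**Part 2: the certificates.** We claim that

$$\varphi_i(w_n)\le\omega_i(\sigma)(a_n+b_n/\sigma)\qquad\text{for all }i,\ n\text{ and }\sigma>0.\tag{3.5}$$

For $n=1$, this follows from Lemma 2.3 and $\ell_i^1(v_1)\le0$. For $n\ge2$, let $k$ be the index chosen at step $n$. Since $\ell_i^n(v_n)\le0$ and $\ell_i^n\le\varphi_i$, Lemma 2.3 gives

$$\varphi_i(w_n)\le(1-\tau_n)\varphi_i(w_k)+\omega_i(\sigma)(\delta_n+\delta_n^2/\sigma).$$

So (3.5) follows by induction.

**Part 3: the rate.** By (3.1), $\beta_k(\sigma)$ is nonincreasing in both $k$ and $\sigma$, while $\sigma\beta_k(\sigma)$ is nondecreasing in $\sigma$.

Suppose that step $k$ doubles $\sigma_k$ and that $\|e_k\|\le\sigma_k$. By (3.2), $\tau_k=7\sigma_k/\beta_{k-1}(\sigma_k)$ and $\tau_kd_k<\sigma_k$. Hence $\delta_k\le\tau_kd_k+\|e_k\|\le2\sigma_k$, and

$$\beta_k(\sigma_k)\le(1-\tau_k)\beta_{k-1}(\sigma_k)+6\sigma_k=\beta_{k-1}(\sigma_k)-\sigma_k.\tag{3.6}$$

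Fix $n$ and write $\rho=\rho_n$. Choose $s$ in the grid $\{2^l\delta_1:l\in\mathbb Z\}$ with

$$24^3s_n\le s<2\cdot24^3s_n.$$

Then $s\ge\eta_n$ and $(\rho/s)^{2/3}\le n/576$. We shall prove that $\beta:=\beta_n(s)$ satisfies

$$\beta\le\max\{7s,\ 25\rho/\sqrt n\}.\tag{3.7}$$

Assume that $\beta>7s$. For $\sigma\ge\delta_1$ we have $\beta_k(\sigma)\le\delta_1+\delta_1^2/\sigma\le2\sigma$. It follows that $s<\delta_1$, and that $\sigma_k$ never exceeds $\delta_1$.

Regard $\sigma_2,\dots,\sigma_{n+1}$ as a walk with $n-1$ moves on the grid, starting at $\delta_1$. On each edge $\{\sigma,2\sigma\}$, downward and upward crossings alternate, and the first crossing is downward. We count the crossings in two groups.

*Edges with $2\sigma\le s$.* A downward crossing at step $k$ has $\beta_{k-1}(\sigma_k)\ge\beta>7\sigma_k$, so $d_k\ge\beta/7$ by (3.2). By (3.4), there are at most $49\rho^2/\beta^2$ such steps. These edges are therefore crossed at most $98\rho^2/\beta^2$ times in total.

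*Edges with $s\le\sigma<\delta_1$.* There are $J=\log_2(\delta_1/s)\ge1$ of them. Call step $k$ *good* if $\|e_k\|\le\eta_n$. At most $n/3$ steps are not good.

Fix one such edge, and let $k_1<\dots<k_m$ be its good upward crossings. Each of them satisfies (3.6), and $\beta_{k_m-1}(\sigma)>7\sigma$. Consequently

$$\beta_{k_l-1}(\sigma)>(7+m-l)\sigma\qquad(1\le l\le m).$$

The crossing $k_l$ is preceded by its own downward crossing of the same edge, at some step $k<k_l$. At that step,

$$7\max\{2\sigma,d_k\}\ge\beta_{k-1}(2\sigma)\ge\tfrac12\beta_{k_l-1}(\sigma)>\tfrac12(7+m-l)\sigma.$$

If $l\le m-21$, this forces $d_k>(7+m-l)\sigma/14$. Thus for $m>21$, (3.4) yields

$$\rho^2\ge\frac{\sigma^2}{196}\sum_{l=28}^{m+6}l^2\ge\frac{\sigma^2(m-21)^3}{588}.$$

In every case, $m\le21+9(\rho/\sigma)^{2/3}$. Summing over $\sigma=s,2s,\dots,\delta_1/2$, we find at most $21J+25(\rho/s)^{2/3}$ good upward crossings in this group.

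On each edge, the number of crossings is at most one plus twice the number of upward crossings. Adding the two groups gives

$$n-1\le\frac{98\rho^2}{\beta^2}+\frac{2n}3+43J+50(\rho/s)^{2/3}.$$

Now $1\le J\le\log_2(\rho/s)\le(\rho/s)^{2/3}\le n/576$. Hence $n/6\le98\rho^2/\beta^2$, which proves (3.7).

Since $s_n\le\rho/\sqrt n+\eta_n$, we conclude that

$$\beta_n(s_n)\le\frac s{s_n}\,\beta\le K\Big(\frac{\rho}{\sqrt n}+\eta_n\Big)$$

with an absolute constant $K$. Inequality (3.3) follows from (3.4) and (3.5) with $\sigma=s_n$.

**Part 4: strong convergence.** By (A3), each $\omega_i$ is bounded. If $\eta_n\to0$, then (3.3) gives $\limsup_n\varphi_i(z_n)\le0$. By weak lower semicontinuity, every weak cluster point of $\{z_n\}$ belongs to $S$.

Since $\|z_n-u\|\le\|P_Su-u\|$, the only possible cluster point is $P_Su$. Thus $z_n\rightharpoonup P_Su$ and $\|z_n-u\|\to\|P_Su-u\|$, and the convergence is strong. □

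We have not tried to make $K$ small. Note that $\eta_n\to0$ allows bounded perturbations that do not vanish on a set of steps of upper density less than $1/3$.

We turn to lower bounds. Let the index set be $\{1,\dots,N\}$ or $\mathbb N$, and fix $R>0$ and numbers $\varepsilon_k\ge0$. Call a pair of nonnegative sequences $(\gamma_j),(h_j)$ *admissible* if $(\gamma_j)$ is bounded and

$$\sum_jh_j^2\le R^2,\qquad \gamma_jh_j\le\gamma_k(h_k+\varepsilon_k-\gamma_k)\quad\text{whenever }k<j.\tag{3.8}$$

A single constraint will suffice. We take $t=r=1$, $c_1\equiv-1$, $H_1=H$ and $A_1=I$, so that only $q_1$ is unknown.

**Lemma 3.2.** *Let $H$ be infinite-dimensional and let $(\gamma_j),(h_j)$ be admissible. For every method there are perturbations with $\|e_k\|\le\varepsilon_k$ and a convex function $q_1=f\ge0$ with the following properties. The gradient of $f$ is 1-Lipschitz and has norm at most $\sup_j\gamma_j$. The function $f$ vanishes at a point within distance $R$ of $u$. Whenever $n\ge1$ and $n+1$ is an index,*

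$$f(z_n)\ge\gamma_{n+1}h_{n+1}-\tfrac12\gamma_{n+1}^2.\tag{3.9}$$

*Proof.* We may assume that $u=0$. We choose orthonormal vectors $o_1,o_2,\dots$ as the method runs. Put

$$F_k(x)=\max\Big\{0,\ \max_{j\le k}\gamma_j(h_j-\langle o_j,x\rangle)\Big\},$$

and let $f_k$ be the Moreau envelope of $F_k$.

When the method proposes $x_k$, choose a unit vector $o_k$ orthogonal to $o_1,\dots,o_{k-1}$, to $x_1,\dots,x_k$ and to all points reported so far. If $k$ is not the last index, set $e_k=-\varepsilon_ko_k$ and answer with $f_k(y_k)$ and $\nabla f_k(y_k)$. In the finite case, all remaining perturbations are zero.

Let $F=\sup_kF_k$, and let $f$ be its Moreau envelope. Lemma 2.4(1) gives the assertions about $\nabla f$. Also $0\le f\le F$, and $F$ vanishes at $\sum_jh_jo_j$, a point of norm at most $R$.

We check that the answers given are those of $f$. Let $w$ be the minimizer that defines $f_k(y_k)$. Then

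$$w-y_k\in-\partial F_k(w)\subset\operatorname{conv}\{0,\gamma_1o_1,\dots,\gamma_ko_k\}.$$

Hence $\langle o_k,w\rangle\le\gamma_k-\varepsilon_k$, and $\langle o_j,w\rangle=0$ for $j>k$. By (3.8), for every $j>k$,

$$F_k(w)\ge\gamma_k(h_k+\varepsilon_k-\gamma_k)\ge\gamma_j(h_j-\langle o_j,w\rangle).$$

Thus $F(w)=F_k(w)$. Since $F\ge F_k$, the same $w$ is the minimizer that defines $f(y_k)$. So $f$ and $f_k$ have the same value and gradient at $y_k$.

Finally, $f$ dominates the envelope of the affine piece with index $n+1$, and $\langle o_{n+1},z_n\rangle=0$. This gives (3.9). □

**Theorem 3.3.** *Let $H$ be infinite-dimensional, $n\ge1$, $R>0$ and $0\le\varepsilon\le R$. Let $\omega:[0,\infty)\to[0,\infty)$ be concave and nondecreasing. For every method there are perturbations with $\|e_k\|\le\varepsilon$ and a problem (1.1) satisfying (A1)–(A3) such that $\operatorname{dist}(u,S)\le R$, $A_1=I$, the modulus of $q_1$ on $H$ is at most $\omega$, and*

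$$q_1(z_n)\ge\frac1{144}\Big(\frac R{\sqrt n}+\varepsilon\Big)\,\omega\Big(\frac R{n^{3/2}}+\varepsilon\Big).\tag{3.10}$$

*Proof.* Put $N=n+1$, $\kappa=R/(4N^{3/2})$ and $\gamma=\kappa+\varepsilon/2$. Take $\varepsilon_k=\varepsilon$, $\gamma_j=\gamma$ and

$$h_j=(2N-j)\kappa\quad(j\le n),\qquad h_N=N\kappa+\varepsilon/2.$$

The Euclidean norm of $(h_j)$ is at most $2N^{3/2}\kappa+\varepsilon/2\le R$. For $k<j$ we have $h_j\le h_k-\kappa+\varepsilon/2=h_k+\varepsilon-\gamma$. The sequences are therefore admissible.

Set $\lambda=\omega(2\gamma)/(2\gamma)$. Apply Lemma 3.2 to the method that multiplies the values and gradients by $\lambda$ before passing them to the given method, and let $q_1=\lambda f$. The modulus of $q_1$ at $s$ is at most $\lambda\min\{s,2\gamma\}$, which is at most $\omega(s)$ by concavity and monotonicity. Since $\gamma\le h_N$,

$$q_1(z_n)\ge\tfrac12\lambda\gamma h_N=\tfrac14h_N\,\omega(2\gamma).$$

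As $N\le2n$, we have $h_N\ge(Rn^{-1/2}+\varepsilon)/6$ and $2\gamma\ge(Rn^{-3/2}+\varepsilon)/6$. Concavity gives $\omega(s/6)\ge\omega(s)/6$, and (3.10) follows. □

Next we show that Lemma 3.2 loses nothing for smooth convex minimization. Fix $R>0$ and $\varepsilon_1,\dots,\varepsilon_n\ge0$. Put $N=n+1$ and

$$V=\sup\Big\{\gamma_Nh_N-\tfrac12\gamma_N^2:\ (\gamma_j)_{j\le N},(h_j)_{j\le N}\text{ admissible}\Big\}.\tag{3.11}$$

Clearly $0\le V\le R^2/2$. Consider the convex program of maximizing $B_N-G_N/2$ over $B\in\mathbb R^N$ and $G\in(0,\infty)^N$, subject to

$$\sum_{j=1}^N\frac{(B_j^+)^2}{G_j}\le R^2,\qquad B_j\le B_k+\varepsilon_k\sqrt{G_k}-G_k\quad(k<j).\tag{3.12}$$

Its value is at most $V$. Indeed, at a feasible point with positive objective, the right-hand sides in the second group of constraints are at least $B_N>0$. Hence $\gamma_j=\sqrt{G_j}$ and $h_j=B_j^+/\gamma_j$ are admissible, and they give the same objective.

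All the inequalities in (3.12) are strict for $G_j=\kappa$ and $B_j=2(N-j)\kappa$ with small $\kappa>0$. Lemma 2.5 provides a multiplier $\mu/2\ge0$ for the first constraint and multipliers $\lambda_{kj}\ge0$ for the others. Put

$$\Lambda_k=\sum_{j>k}\lambda_{kj}\ \ (k\le n),\qquad\Lambda_N=1,\qquad\theta_j=\Lambda_j-\sum_{k<j}\lambda_{kj}.$$

Then $\sum_j\theta_j=1$, and for all $B$ and $G$,

$$\frac\mu2R^2+\sum_{j=1}^N\Big(\theta_jB_j-\frac{\mu(B_j^+)^2}{2G_j}\Big)+\sum_{k=1}^n\Lambda_k\big(\varepsilon_k\sqrt{G_k}-G_k\big)-\frac{G_N}2\le V.$$

Letting $B_j\to-\infty$ shows that $\theta_j\ge0$. Letting all $B_j\to+\infty$ then shows that $\mu>0$. Substitute $G_j=\gamma_j^2$ and $B_j=\theta_j\gamma_j^2/\mu$. By continuity, for all $\gamma_1,\dots,\gamma_N\ge0$,

$$\frac\mu2R^2+\sum_{j=1}^N\frac{\theta_j^2\gamma_j^2}{2\mu}+\sum_{k=1}^n\Lambda_k(\varepsilon_k\gamma_k-\gamma_k^2)-\frac{\gamma_N^2}2\le V.\tag{3.13}$$

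These multipliers define a multi-step inertial method.

**Algorithm 2.** Set $v_0=u$. For $j=1,\dots,N$, define $x_j$ by

$$\Lambda_jx_j=\sum_{k<j}\lambda_{kj}w_k+\theta_jv_{j-1}.\tag{3.14}$$

If $\Lambda_j=0$, all the coefficients in (3.14) vanish, and we take $x_j=u$. For $j\le n$, receive $y_j=x_j+e_j$ and set

$$g_j=\nabla f(y_j),\qquad w_j=y_j-g_j,\qquad v_j=v_{j-1}-\frac{\theta_j}\mu g_j.$$

Report $z_n=x_N$.

**Theorem 3.4.** *Let $H$ be infinite-dimensional, and let $n$, $L>0$, $R>0$ and $\varepsilon_1,\dots,\varepsilon_n\ge0$ be known to the method. Let $\mathcal F$ be the class of convex functions with an $L$-Lipschitz gradient and a minimizer within distance $R$ of $u$. Then*

$$\min_{\text{methods}}\ \sup_{f\in\mathcal F,\ \|e_k\|\le\varepsilon_k}\big(f(z_n)-\min f\big)=LV.$$

*The minimum is attained by Algorithm 2 applied to $f/L$.*

*Proof.* By scaling we may take $L=1$. Lemma 3.2 shows that no method has a worst case below $V$.

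For the upper bound, let $x^*$ be a minimizer with $\|u-x^*\|\le R$. For the analysis only, put $e_N=0$ and $y_N=x_N$, and define $g_N,w_N,v_N$ as in the algorithm. Write

$$\Phi_j=f(y_j)-\min f-\tfrac12\|g_j\|^2.$$

Lemma 2.4(2), applied to the pairs $(y_k,y_j)$ and $(x^*,y_j)$, gives

$$\Phi_j-\Phi_k\le\langle g_j,w_j-w_k\rangle,\qquad\Phi_j\le\langle g_j,w_j-x^*\rangle.$$

Multiply these inequalities by $\lambda_{kj}$ and $\theta_j$, respectively, and add them all. The left-hand sides add up to $\Phi_N$. Using (3.14) and $w_j-x_j=e_j-g_j$, we obtain

$$\Phi_N\le\sum_{j=1}^N\Lambda_j\langle g_j,e_j-g_j\rangle+\sum_{j=1}^N\theta_j\langle g_j,v_{j-1}-x^*\rangle.$$

Moreover,

$$\theta_j\langle g_j,v_{j-1}-x^*\rangle=\frac\mu2\big(\|v_{j-1}-x^*\|^2-\|v_j-x^*\|^2\big)+\frac{\theta_j^2\|g_j\|^2}{2\mu}.$$

After telescoping, $f(z_n)-\min f=\Phi_N+\frac12\|g_N\|^2$ is at most the left-hand side of (3.13) with $\gamma_j=\|g_j\|$. It is therefore at most $V$. □

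**Remark 3.5.** Randomization does not improve the bounds in Theorems 3.3 and 3.4. Take finite admissible sequences with $\gamma_Nh_N>0$. Replacing $\gamma_j$ by $c^j\gamma_j$, with $c<1$ close to $1$, makes the inequalities for $k<j$ in (3.8) strict. The proof of Lemma 3.2 then needs only that the inner products of $o_j$ with $x_1,\dots,x_j$ and with the earlier outputs be sufficiently small.

An orthonormal sequence tends weakly to zero. We can therefore choose each $o_j$ nonrandomly, far enough along such a sequence, so that these inner products are small with probability as close to one as we wish. Thus one fixed problem and one fixed perturbation sequence give the lower bound, up to an arbitrarily small loss, with arbitrarily high probability.

## 4. Corollaries

In this section $H$ is infinite-dimensional. The upper bounds hold in every Hilbert space.

### 4.1. The cost of bounded perturbation resilience

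**Corollary 4.1.** *Let $\nu\in[0,1]$, $M,R,p>0$ and $0\le E\le R$. Consider the problems with $\operatorname{dist}(u,S)\le R$ in which each $\varphi_i$ has modulus at most $Ms^\nu$ on $H$, and the perturbations with $\sum_k\|e_k\|^p\le E^p$. Up to factors depending only on $p$, the smallest worst-case value of $\max_i\varphi_i(z_n)$ over all methods is*

$$M\Big(\frac R{n^{1/2}}+\frac E{n^{1/p}}\Big)\Big(\frac R{n^{3/2}}+\frac E{n^{1/p}}\Big)^{\nu}.$$

*Algorithm 1 attains this order without knowing $\nu,M,R,p$ or $E$.*

*Proof.* More than $n/3$ of the first $n$ perturbations have norm at least $\eta_n$. Hence $\eta_n\le E(3/n)^{1/p}$. Also $R_0\le2R$, so Theorem 3.1 gives the upper bound. For the lower bound, use Theorem 3.3 with $\varepsilon=En^{-1/p}$ and no perturbations after step $n$. □

For Lipschitz gradients and summable perturbations ($\nu=p=1$), the optimal order is

$$\frac{MR^2}{n^2}+\frac{MRE}{n^{3/2}}.$$

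More generally, for fixed $E>0$ and $p\le2$, the optimal exponent is $\frac12+\nu\min\{\frac32,\frac1p\}$. For every $\nu>0$, the unperturbed exponent therefore survives exactly when $p\le2/3$.

### 4.2. The perturbations that allow full acceleration

**Corollary 4.2.** *Let $\{\varepsilon_k\}$ be any nonnegative sequence, known to the method. The following are equivalent.*

(1) *There are a method and a constant $B>0$ such that $\max_i\varphi_i(z_n)\le Bn^{-2}$ for all $n$, whenever the $\varphi_i$ have 1-Lipschitz gradients, $\operatorname{dist}(u,S)\le1$ and $\|e_k\|\le\varepsilon_k$.*

(2) *For some $C>0$, the set $T=\{k:\varepsilon_k\le Ck^{-3/2}\}$ satisfies $\liminf_n|T\cap[1,n]|/n>0$.*

*Proof.* Assume (2), and enlarge $C$ so that $1\in T$. Then $l:=|T\cap[1,n]|\ge cn$ for all $n$ and some $c>0$. Run Algorithm 1 on the steps in $T$ and ignore the other steps. Its $k$-th perturbation has norm at most $Ck^{-3/2}$, so $\eta_l\le C(3/l)^{3/2}$ and $R_0\le1+C$. Now (3.3) gives (1).

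Assume (1). Fix $n$ and put

$$\varepsilon=6Bn^{-3/2},\qquad I=\{k\le n:\varepsilon_k<\varepsilon\}\cup\{n+1\},\qquad m=|I|,\qquad b=\min\Big\{\frac1{8m^2},\frac\varepsilon{\sqrt{8n}}\Big\}.$$

For $j\le n+1$, let $\gamma_j=\sqrt{b/m}$ if $j\in I$, and $\gamma_j=\varepsilon$ otherwise. Define $h_j$ by

$$\gamma_jh_j=b+\frac bm\,\big|I\cap[j,n]\big|.$$

These products are nonincreasing and at most $2b$. They drop by $\gamma_k^2$ after each $k\le n$ in $I$, while $\varepsilon_k\ge\gamma_k$ for $k\notin I$. In addition,

$$\sum_jh_j^2\le4bm^2+\frac{4b^2n}{\varepsilon^2}\le1.$$

So (3.8) holds with $R=1$, and Lemma 3.2 gives $b/2\le Bn^{-2}$.

Since $\varepsilon/\sqrt{8n}>2Bn^{-2}$, it follows that $b=1/(8m^2)$, and hence $m\ge n/(4\sqrt B)$. Every $k\le n$ in $I$ satisfies $\varepsilon_k\le6Bk^{-3/2}$. Thus (2) holds with $C=6B$. □

## 5. Examples

We report no numerical experiments. The two examples below express the results in terms of the stopping quantity used in [24],

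$$\mathrm{TOL}(x)=\frac1{t+r}\Big(\sum_{i=1}^t\operatorname{dist}(x,C_i)^2+\sum_{j=1}^r\operatorname{dist}(A_jx,Q_j)^2\Big).$$

**Example 5.1.** Suppose that $S\ne\emptyset$, and that each $c_i$ and each $q_j$ has a Lipschitz gradient and is negative somewhere. This covers the half-spaces and balls used in [24], and it does not require $S$ to have an interior point. If $q_j(\bar y)<0$, convexity along the segment $[y,\bar y]$ gives

$$\operatorname{dist}(y,Q_j)\le\frac{\|y-\bar y\|}{|q_j(\bar y)|}\,q_j(y)^+.$$

The same holds for $C_i$. Since $\{z_n\}$ is bounded, Theorem 3.1 shows that Algorithm 1 achieves $\mathrm{TOL}(z_n)=O(n^{-3})$ under every summable sequence of perturbations. If $\|e_k\|=O(k^{-3/2})$, it achieves $\mathrm{TOL}(z_n)=O(n^{-4})$.

**Example 5.2.** The exponent $3$ cannot be improved, even with a constant that depends on the problem. Let $H$ be infinite-dimensional, and let $\{\varepsilon_k\}\subset(0,1]$ be nonincreasing and summable. The infinite sequences $\gamma_k=\varepsilon_k$ and $h_k=\sqrt{\varepsilon_k}$ are admissible with $R^2=\sum_k\varepsilon_k$. For any method, Lemma 3.2 gives one function $f$ and one sequence with $\|e_k\|\le\varepsilon_k$ such that

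$$f(z_n)\ge\tfrac12\varepsilon_{n+1}^{3/2}\qquad\text{for all }n.$$

Take $C_1=H$, $H_1=H\times\mathbb R$, $A_1x=(x,0)$ and $q_1(x,s)=f(x)-s$. This problem is of the type in Example 5.1, and its evaluations carry the same information as those of $f$. Since $q_1$ is $\sqrt2$-Lipschitz,

$$\mathrm{TOL}(z_n)\ge\tfrac14f(z_n)^2\ge\tfrac1{16}\varepsilon_{n+1}^3.$$

For $\varepsilon_k=1/\big((k+2)\ln^2(k+2)\big)$, this lower bound is of order $n^{-3}\ln^{-6}n$.

## References

[1] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[2] C. Byrne, *Iterative oblique projection onto convex sets and the split feasibility problem*, Inverse Probl. **18** (2002), 441–453.

[3] C. Cartis and K. Scheinberg, *Global convergence rate analysis of unconstrained optimization methods based on probabilistic models*, Math. Program. **169** (2018), 337–375.

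[4] Y. Censor, R. Davidi and G. T. Herman, *Perturbation resilience and superiorization of iterative algorithms*, Inverse Probl. **26** (2010): 065008.

[5] Y. Censor and T. Elfving, *A multiprojection algorithm using Bregman projections in a product space*, Numer. Algorithms **8** (1994), 221–239.

[6] Y. Censor, T. Elfving, N. Kopf and T. Bortfeld, *The multiple-sets split feasibility problem and its applications for inverse problems*, Inverse Probl. **21** (2005), 2071–2084.

[7] Q. Deng, G. Lan and Z. Lin, *Uniformly optimal and parameter-free first-order methods for convex and function-constrained optimization*, arXiv preprint, 2024.

[8] O. Devolder, F. Glineur and Yu. Nesterov, *First-order methods of smooth convex optimization with inexact oracle*, Math. Program. **146** (2014), 37–75.

[9] O. Devolder, F. Glineur and Yu. Nesterov, *Intermediate gradient methods for smooth convex problems with inexact oracle*, CORE Discussion Paper 2013/17.

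[10] Y. Drori, *The exact information-based complexity of smooth convex minimization*, J. Complexity **39** (2017), 1–16.

[11] Y. Drori and A. B. Taylor, *Efficient first-order methods for convex minimization: a constructive approach*, Math. Program. **184** (2020), 183–220.

[12] C. Guzmán and A. Nemirovski, *On lower complexity bounds for large-scale smooth convex optimization*, J. Complexity **31** (2015), 1–14.

[13] Y. Haugazeau, *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*, Thèse, Université de Paris, 1968.

[14] D. Kamzolov, P. Dvurechensky and A. Gasnikov, *Universal intermediate gradient method for convex problems with inexact oracle*, Optim. Methods Softw. **36** (2021).

[15] D. Kim and J. A. Fessler, *Optimized first-order methods for smooth convex minimization*, Math. Program. **159** (2016), 81–107.

[16] G. Lan, *Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization*, Math. Program. **149** (2015), 1–45.

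[17] G. López, V. Martín-Márquez, F. Wang and H. K. Xu, *Solving the split feasibility problem without prior knowledge of matrix norms*, Inverse Probl. **28** (2012): 085004.

[18] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[19] Yu. Nesterov, *Universal gradient methods for convex optimization problems*, Math. Program. **152** (2015), 381–404.

[20] S. Reich, T. M. Tuyen and M. T. N. Ha, *The split feasibility problem with multiple output sets in Hilbert spaces*, Optim. Lett. **14** (2020), 2335–2353.

[21] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[22] M. Schmidt, N. Le Roux and F. Bach, *Convergence rates of inexact proximal-gradient methods for convex optimization*, Adv. Neural Inf. Process. Syst. **24** (2011).

[23] Q. Yang, *The relaxed CQ algorithm solving the split feasibility problem*, Inverse Probl. **20** (2004), 1261–1266.

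[24] Y. Zhang, Y. Guan and R. Yang, *Two strong convergence theorems for iterative methods for solving the split feasibility problem with multiple output-sets in Hilbert spaces*, Appl. Anal. Optim. **8** (2024), 297–319.

[25] *Optimal acceleration from arbitrary first-order histories*, arXiv:2612.28443, 2026.
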